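# Well-founded versus Stable Reasoning with a Single Probabilistic Default

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic deductive databases of Ng and Subrahmanian can be read through their stable formula functions, or through their Hoare-minimal stable class, which is the counterpart of the well-founded model. We ask whether the second reading is the cheaper one, as it is in classical logic programming. We consider ground programs made of probabilistic facts and one default clause, containing one annotation variable, that cannot contradict the facts. For these programs stable entailment is $\Delta_2^p$-complete, but Hoare entailment is $\Pi_2^p$-complete. At every sufficiently large fixed treewidth, stable entailment takes polynomial time, but Hoare entailment is coNP-complete. Thus the classical order of difficulty is reversed, unless the polynomial hierarchy collapses. Finally, for programs with rational affine annotations, we show that both semantics define exactly the $\Pi_2^p$ queries on ordered databases, and that under the Hoare semantics one default suffices.

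## 1 Introduction

A standard argument for the well-founded semantics is its cost. The well-founded model of a ground logic program can be found in polynomial time [20], whereas truth in all stable models is coNP-complete [15]. Default logic shows the same pattern one level higher, with $\Delta_2^p$ against $\Pi_2^p$ [9, 10]. In both cases one gives up some conclusions and obtains the rest more cheaply.

Ng and Subrahmanian [16, 17] brought non-monotonic negation to databases whose formulas carry probability intervals. Their *stable formula functions* correspond to stable models, and their *Hoare-minimal stable class* corresponds to the well-founded model. They show by example that the Hoare-minimal class may yield fewer conclusions. To our knowledge, it has not been asked whether anything is saved in return.

We find that the weaker semantics can be the more expensive one. The cause is an interaction between two features of their framework: bounds on probabilities are obtained by linear programming, and annotation variables can pass these bounds through a negation. It is enough to add to a set of facts the one clause

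$$p:[0,V] \leftarrow \neg(q:[V,1]). \tag{$\delta$}$$

If the facts allow $p$ to have probability 0, the resulting program has exactly one stable formula function. For such programs we prove the following.

| | Stable entailment | Hoare entailment |
|---|---|---|
| Arbitrary facts | $\Delta_2^p$-complete | $\Pi_2^p$-complete |
| Sufficiently large fixed treewidth | in PTIME | coNP-complete |

The hard programs use no annotation functions, and no constants other than $0$, $\frac12$ and $1$.

Section 2 defines the programs under study, and Section 3 recalls their semantics. Section 4 treats stable entailment. Section 5 treats Hoare entailment and derives the result on ordered databases. Section 6 compares our results with earlier work, and Section 7 lists open questions.

## 2 Syntax and Uses of Single-default Programs

### 2.1 Affine and Single-default Programs

Following [16], a *basic formula* is a conjunction or a disjunction of atoms. A *gp-program* is a finite set of clauses

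$$F_0:\mu_0 \leftarrow F_1:\mu_1\wedge\dots\wedge F_n:\mu_n\wedge\neg(G_1:\nu_1)\wedge\dots\wedge\neg(G_m:\nu_m),$$

where the $F_i$ and $G_j$ are basic formulas. The annotations $\mu_i,\nu_j$ are closed intervals whose endpoints may involve *annotation variables* ranging over $[0,1]$. Until Section 5.3 all atoms are ground. Numbers are written in binary.

**Definition 1** 1) Fix a constant $k\ge1$. A gp-program is *affine* if each clause has at most $k$ annotation variables, and each endpoint is a rational affine function of them, truncated to $[0,1]$.

2) A *fact* is a clause with an empty body and a constant rational annotation. It is *elementary* if it has at most three atoms and its annotation is $[0,0]$, $[\frac12,\frac12]$ or $[1,1]$.

3) A *model* of a set of facts is a probability distribution $\Pr$ on worlds (truth assignments) such that $\Pr(F)\in\mu$ for each fact $F:\mu$.

4) A *single-default program* is a program $D\cup\{\delta\}$, where $D$ is a set of facts that has a model with $\Pr(p)=0$.

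5) The *treewidth* of a program is that of the graph joining two atoms when they occur in a common clause. □

### 2.2 Uses of the Default

The clause $\delta$ says that if $q$ cannot be shown to have probability at least $V$, then $p$ has probability at most $V$. So $p$ is granted no more probability than can be proved for $q$.

**Example 1** A dog that stays silent is abnormal or asleep. Suppose we refuse to give abnormality more weight than we can establish for the ordinary explanation:

$$\begin{aligned}(abn\vee asleep):[1,1]&\leftarrow\\ abn:[0,V]&\leftarrow\neg(asleep:[V,1]).\end{aligned}$$

The stable formula function assigns $[\frac12,1]$ to $asleep$, while the Hoare-minimal class yields only $[0,1]$ (cf. Example 2). □

## 3 Background: Stable Classes and Linear Arithmetic

A *formula function* $h$ assigns a closed, possibly empty, subinterval of $[0,1]$ to each basic formula. Write $h\le h'$ if $h(F)\supseteq h'(F)$ for all $F$. This gives a complete lattice, whose top $\top$ is empty everywhere. We say that $h$ *satisfies* $F:\mu$ if $h(F)\subseteq\mu$. It satisfies a negation-free clause instance if it satisfies the head whenever it satisfies the body. The next definition is from [16].

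**Definition 2** 1) $cl(h)(F)$ is the set of values $\Pr(F)$ over all distributions that obey every interval of $h$. We call $h$ *closed* if $cl(h)=h$.

2) For a set $\Pi$ of negation-free clause instances, $S_\Pi(h)(F)$ is the intersection of $[0,1]$ with all $\mu$ such that $F:\mu$ heads a clause whose body $h$ satisfies. Put $T_\Pi=cl\circ S_\Pi$.

3) The transform $ff(P,h)$ is obtained from the instances of $P$ by discarding those that negate something satisfied by $h$, and deleting the negated formulas from the others. Put $\mathcal{SF}(h)=lfp(T_{ff(P,h)})$.

4) $h$ is *stable* if $\mathcal{SF}(h)=h$. A *stable class* is a finite set $C$ with $\mathcal{SF}(C)=C$. We consider only non-empty classes.

5) $C\le_{\bf hoare}C'$ if every member of $C'$ is above a member of $C$, and $C\le_{\bf smyth}C'$ if every member of $C$ is below a member of $C'$. An inclusion-minimal stable class is *Hoare-minimal* (*Smyth-minimal*) if no other such class is below it in the respective ordering. □

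The operator $\mathcal{SF}$ is anti-monotonic [16], so $\mathcal{SF}^2$ has a least fixpoint, which we denote by $\ell$. The following lemma adapts known facts about classical programs [1, 20].

**Lemma 1** 1) $\mathcal{SF}(h)$ is the least closed function satisfying $ff(P,h)$.

2) The only Hoare-minimal class is $\{\ell,\mathcal{SF}(\ell)\}$, and $\ell\le\mathcal{SF}(\ell)$.

**Proof.** 1) Let $\Pi=ff(P,h)$. A function $x$ satisfies $\Pi$ iff $S_\Pi(x)\le x$. Since $cl$ is a closure operator, $lfp(T_\Pi)$ is closed and satisfies $\Pi$. Any closed $x$ satisfying $\Pi$ has $T_\Pi(x)\le x$, and so lies above $lfp(T_\Pi)$.

2) The set $C_0=\{\ell,\mathcal{SF}(\ell)\}$ is an inclusion-minimal stable class. For any stable class $C$ we have $\mathcal{SF}^2(\inf C)\le\inf C$, so $\ell\le\inf C$. Hence $\ell\le\mathcal{SF}(\ell)$ and $C_0\le_{\bf hoare}C$. If also $C\le_{\bf hoare}C_0$, then $\ell\in C$, and so $C_0\subseteq C$. □

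**Definition 3** Let $Q$ be an atom with a constant rational annotation. $P$ *stably entails* $Q$ if every stable formula function satisfies $Q$. It *Hoare-entails* $Q$ if every member of the Hoare-minimal class does, i.e. if $\ell$ does. □

By *linear arithmetic* we mean first-order formulas over the reals built from rational linear inequalities. We use three known results.

**(A)** Truth of existential sentences of linear arithmetic is in NP, and truth of $\exists^*\forall^*$ sentences is in $\Sigma_2^p$ [19]. A fixed number of quantifiers can be eliminated in polynomial time [6].

**(B)** Every attainable vector $(\Pr(F_1),\dots,\Pr(F_m))$ is attained by a distribution on at most $m+1$ worlds [8]. The attainable vectors are therefore defined by an existential formula of polynomial size, which quantifies over these worlds and their weights. By Cramer's rule, the optimum of a rational linear program over these vectors has polynomial length.

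**(C)** Distributions on the bags of a tree decomposition that agree on the intersections of adjacent bags have a common extension [21]. At fixed treewidth a decomposition can be found in polynomial time [2]. The attainable vectors for the formulas of a program are then the projection of an explicit system of linear constraints of polynomial size.

In particular, the condition in Definition 1(4) can be tested in NP, and in PTIME at fixed treewidth. Testing it does not affect any bound below.

## 4 Stability with a Single Default

The operator $\mathcal{SF}$ of a single-default program $D\cup\{\delta\}$ reduces to a function of one real variable.

**Definition 4** For $t\in[0,1]$, let $H_t(F)$ be the set of values $\Pr(F)$ over the models of $D$ with $\Pr(p)\le t$. Let $g(t)$ be the lower endpoint of $H_t(q)$. □

The pairs $(\Pr(p),\Pr(q))$ arising from models of $D$ form a convex polygon, possibly degenerate. So $g$ is continuous, convex and non-increasing, and it has exactly one fixpoint $t^*$.

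**Lemma 2** 1) $H_{t^*}$ is the only stable formula function, and $\{H_{t^*}\}$ is the only Smyth-minimal class.

2) $t^*$ is the minimum of $\max(\Pr(p),\Pr(q))$ over the models of $D$.

3) The fixpoints of $\mathcal{SF}^2$ are the $H_t$ with $g(g(t))=t$. The lower endpoint of $\ell(q)$ is the least fixpoint of $g\circ g$.

**Proof.** Let $h(q)$ have lower endpoint $t$, taking $t=1$ if $h(q)$ is empty. The instances of $\delta$ that survive in $ff(P,h)$ are those with $V>t$. Together they say $\Pr(p)\le t$. Thus $\mathcal{SF}(h)=H_t$, and in particular $\mathcal{SF}(H_t)=H_{g(t)}$.

1) It follows that $h$ is stable iff $h=H_t$ with $g(t)=t$. Every stable class contains $H_t$ and $H_{g(t)}$ for some $t$. One of $t,g(t)$ is at most $t^*$, so $\{H_{t^*}\}$ is Smyth-below every class. Conversely, if all members of a class are below $H_{t^*}$, then applying $\mathcal{SF}$ shows that they are also above it.

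2) Both numbers equal $\min\{t\mid g(t)\le t\}$.

3) If $h=\mathcal{SF}^2(h)$ and $h(q)$ has lower endpoint $s$, then $h=H_{g(s)}$ and $s=g(g(s))$. Conversely, $g(g(t))=t$ gives $\mathcal{SF}^2(H_t)=H_t$. As $g$ permutes the fixpoints of $g\circ g$, both claims follow. □

To obtain lower bounds we must control the polygon. A fact only compares one probability with a constant. The next lemma shows that auxiliary atoms remove this restriction. The treewidth of a system of inequalities is that of the graph joining unknowns that occur in a common inequality.

**Lemma 3** Let $\Sigma$ be a system of non-strict rational linear inequalities in $\Pr(x_1),\dots,\Pr(x_n)$, where the $x_i$ are atoms. In polynomial time one can construct elementary facts such that a distribution on the $x_i$ extends to a model iff it satisfies $\Sigma$. If $\Sigma$ has treewidth $w$, the facts have treewidth $O(w+1)$.

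**Proof.** We build four gadgets. Each use of a gadget has its own fresh atoms.

i) *Gates.* The facts $(x\wedge z):[0,0]$, $(y\wedge z):[0,0]$ and $(x\vee y\vee z):[1,1]$ make $z$ the NOR of $x$ and $y$ with probability 1. (Repeated atoms are dropped.) They do not constrain $x$ and $y$. Hence we may attach any Boolean circuit, as well as atoms that are surely true or surely false.

ii) *Equality.* Take a fresh $z$. Let $e$ be the majority of $x$, not-$y$ and $z$, and let $e'$ be the majority of not-$x$, $y$ and $z$. Add the facts $e:[\frac12,\frac12]$ and $e':[\frac12,\frac12]$. As truth values, $e-e'=x-y$, so every model has $\Pr(x)=\Pr(y)$. Conversely, if $\Pr(x)=\Pr(y)$, an independent fair coin $z$ satisfies both facts.

iii) *Comparison.* Apply (ii) to $x$ and $y\wedge z$, with $z$ fresh. An extension to a model exists iff $\Pr(x)\le\Pr(y)$. For the "if" direction, let $z$ be an independent coin of suitable bias.

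iv) *Averaging.* Take a fresh $z$. Let $(r,r')$ be $(x,y)$ when $z$ is true and $(y,x)$ otherwise, and apply (ii) to $r,r'$. Since $r+r'=x+y$, every model has $\Pr(r)=(\Pr(x)+\Pr(y))/2$. A fair coin $z$ shows that an extension always exists.

Write an inequality of $\Sigma$ as $\sum a_i\Pr(x_i)\le\sum b_i\Pr(x_i)$, with integers $0\le a_i,b_i<2^L$ and with a true atom $x_0$ carrying the constant term. Start from a false atom and average $L$ times, with $x_i$ or with a false atom according to the bits of $a_i$, least significant first. This produces an atom of probability $a_i\Pr(x_i)/2^L$. Do likewise for $b_i$. Combine the terms of each side by complete binary trees of averages of equal depth, padded with false atoms, and compare the two roots.

The gadgets for one inequality have bounded size. Apart from the $x_i$ and the constant atoms, they are linked in a tree, by one atom per link. So if the inequality has $m$ unknowns, they have a tree decomposition of width $m+O(1)$ with these unknowns in every bag. Attach it to a bag of a decomposition of $\Sigma$ that contains them. □

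**Example 2** In Example 1, $g(t)=1-t$. Thus $t^*=\frac12$, while the least fixpoint of $g\circ g$ is 0.

If the facts instead express $\Pr(q)\ge(1-\Pr(p))/2$, then $g(g(t))=(1+t)/4$, and both semantics give $q$ the lower bound $\frac13$. The alternating iteration produces $0,\frac14,\frac5{16},\dots$ and does not reach it in finitely many steps. □

**Theorem 1** Stable entailment for single-default programs is $\Delta_2^p$-complete, even with elementary facts. At every fixed treewidth it is in PTIME.

**Proof.** By Lemma 2(2) and (B), $t^*$ is a rational of polynomial length. It can be found by binary search with an NP oracle, followed by continued fraction rounding. One more call decides whether some model with $\Pr(p)\le t^*$ violates $Q$. At fixed treewidth both steps are explicit linear programs, by (C).

For hardness, let $\varphi$ be a satisfiable formula in $n$ variables, and read assignments as numbers below $N=2^n$. It is $\Delta_2^p$-complete to decide whether the least satisfying assignment $j^*$ is even [12]. Attach to unconstrained atoms $X$ a circuit that computes $e=\varphi(X)$ and the bits of a number $j$, where $j=X$ if $e$ holds and $j=0$ otherwise. The expectation $E[j]$ is linear in the probabilities of these bits. By Lemma 3 we may impose

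$$\Pr(p)=E[j]/N,\qquad \Pr(q)=\Pr(p)+1-\Pr(e).$$

Taking $X=0$ gives $\Pr(p)=0$. In every model $\Pr(q)\ge\Pr(p)$, and the least value of $\Pr(q)$ is $j^*/N$. So $t^*=j^*/N$.

Let $o$ be the last bit of $j$, and consider the models with $E[j]\le j^*$. If $j^*$ is odd, one of them has $\Pr(o)=1$. If $j^*$ is even, all of them have $(j^*+1)\Pr(o)\le j^*$. Hence $o:[0,1-1/N]$ is stably entailed iff $j^*$ is even. □

## 5 Complexity of Hoare-minimal Classes

### 5.1 Upper Bounds

Example 2 shows that $\ell$ cannot always be computed by finite iteration. We describe it in linear arithmetic instead.

**Theorem 2** 1) For affine programs, Hoare entailment and stable entailment are in $\Pi_2^p$.

2) For single-default programs of fixed treewidth, Hoare entailment is in coNP.

3) For affine programs without annotation variables, Hoare entailment is in $\Delta_2^p$, and in PTIME at fixed treewidth.

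**Proof.** 1) Let $\mathcal B$ be the set of basic formulas in $P$ and $Q$. Call $cl(h)$ a *state* if $h$ equals $[0,1]$ outside $\mathcal B$. All values of $\mathcal{SF}$ are states. States and their order are determined by the values on $\mathcal B$, so we encode a state by $2|\mathcal B|$ endpoints and a flag for $\top$. A list of intervals encodes a state other than $\top$ iff each endpoint is attained by a distribution obeying the whole list. By (B), this is an existential condition.

Let $M(x,y)$ say that $x$ and $y$ are states and that $x$ satisfies $ff(P,y)$. Satisfaction of each clause involves at most $k$ universal quantifiers, which we eliminate by (A). Thus $M$ is an existential formula of polynomial size. Consider the sentence

$$\exists x,y\ \big[\,M(x,y)\ \wedge\ x\text{ does not satisfy }Q\ \wedge\ \forall z\,(M(z,x)\rightarrow y\le z)\,\big].$$

By Lemma 1(1), the first conjunct implies $\mathcal{SF}(y)\le x$, and the last says $y\le\mathcal{SF}(x)$. So for any witnesses, $\mathcal{SF}^2(x)\le\mathcal{SF}(y)\le x$. Then $\ell\le x$, and $\ell$ does not satisfy $Q$. Conversely, if $\ell$ does not satisfy $Q$, then $x=\ell$ and $y=\mathcal{SF}(\ell)$ are witnesses.

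Adding the conjunct $x=y$ expresses the failure of stable entailment. Both sentences have $\exists^*\forall^*$ prenex forms, and (A) applies.

2) By Lemma 2(3), entailment fails iff there are $s,t$ with $g(s)=t$ and $g(t)=s$, and a model of $D$ with $\Pr(p)\le t$ that violates $Q$. By (C), $g(s)$ is the value of an explicit linear program in which $s$ occurs only on the right-hand side. So $g(s)=t$ holds iff there are feasible primal and dual solutions that satisfy complementary slackness, with primal objective $t$. This is an existential formula of linear arithmetic, and (A) applies.

3) Represent each function by a set of clause heads whose closure it is. Satisfaction of an annotated formula is then tested by one NP call, or by linear programming at fixed treewidth. Computing $\mathcal{SF}$ requires adding at most $|P|$ heads. The transforms $ff(P,\mathcal{SF}^{2i}(\bot))$ decrease with $i$, so the iteration reaches $\ell$ in $O(|P|)$ rounds. □

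### 5.2 Lower Bounds

A 2-cycle of $g$ is an off-diagonal point where the graph of $g$ meets its mirror image in the diagonal. We will place one convex function on each side of the diagonal, so that the Hoare-minimal class detects whether the two functions meet.

**Definition 5** A set of facts *describes* $A:[0,1]\to[0,1]$ on the atoms $(x,a)$ if the pairs $(\Pr(x),\Pr(a))$ arising from its models are exactly the $(s,t)\in[0,1]^2$ with $t\ge A(s)$. □

**Lemma 4** Let $A$ and $B$ be 1-Lipschitz functions, described on $(p,a)$ and $(q,b)$ respectively by sets of facts with no atom in common. Let $P$ consist of these facts, the clause $\delta$, and the facts of Lemma 3 for

$$\Pr(q)\ge\frac{1-\Pr(p)}2-\frac{1-\Pr(a)}{20},\qquad \Pr(p)\ge\frac{1-\Pr(q)}2-\frac{1-\Pr(b)}{20}.$$

Then:

1) $P$ is a single-default program, and it stably entails $q:[0.3,1]$.

2) If $A>B$ everywhere, then $\ell=H_{t^*}$, so $P$ Hoare-entails $q:[0.3,1]$.

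3) If $A(y)\le B(y)$ for some $y\in[\frac12,\frac34]$, then the lower endpoint of $\ell(q)$ is at most $0.25$.

**Proof.** Put

$$\alpha(t)=\frac{1-t}2-\frac{1-A(t)}{20},\qquad\beta(t)=\frac{1-t}2-\frac{1-B(t)}{20}.$$

For $s<t$, the Lipschitz condition gives

$$0<\alpha(s)-\alpha(t)<t-s,\qquad 0<\beta(s)-\beta(t)<t-s. \tag{1}$$

Models of the two describing sets can be combined independently. Hence the possible pairs $(\Pr(p),\Pr(q))$ form the set

$$K=\{(s,t)\in[0,1]^2\mid t\ge\alpha(s),\ s\ge\beta(t)\}.$$

This set is upward closed, so $g(s)=\min\{t\mid(s,t)\in K\}$.

1) We have $(0,1)\in K$, so $P$ is a single-default program. From $(t^*,t^*)\in K$ we get $t^*\ge(1-t^*)/2-1/20$, i.e. $t^*\ge0.3$.

2) Suppose $g(s)=t$ and $g(t)=s$ with $s<t$. Since $(t,s)\in K$, we have $s\ge\alpha(t)>\beta(t)$. By (1), $\alpha(s)<\alpha(t)+t-s\le t$. Thus both constraints of $K$ are strict at $(s,t)$. As $t>0$, it can be lowered, which contradicts $g(s)=t$. So $t^*$ is the only fixpoint of $g\circ g$, and Lemma 2(3) applies.

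3) Let $s=\beta(y)$. Then $\frac18-\frac1{20}\le s\le\frac14<y$. If $(s,t)\in K$, then $\beta(t)\le\beta(y)$ and so $t\ge y$. Hence $g(s)\ge y$.

Moreover $(y,s)\in K$, because $s\ge\alpha(y)$ and, by (1), $\beta(s)<\beta(y)+y-s=y$. Therefore $g(g(s))\le g(y)\le s$, and the least fixpoint of $g\circ g$ is at most $s$. □

We can now prove the main result.

**Theorem 3** For single-default programs:

1) Hoare entailment is $\Pi_2^p$-complete.

2) There is a constant $w_0$ such that, for each fixed $w\ge w_0$, Hoare entailment at treewidth at most $w$ is coNP-complete.

Both lower bounds hold for programs with elementary facts and the query $q:[0.3,1]$, even when this query is known to be stably entailed.

**Proof.** The upper bounds are in Theorem 2. For each lower bound we supply the functions $A$ and $B$ of Lemma 4.

1) Take a quantified Boolean formula $\forall X\exists Y\varphi$. We may assume that the first two of the $n$ variables in $X$ do not occur in $\varphi$. Read assignments to $X$ as numbers below $N=2^n$, most significant bit first, and let

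$$S=\{0,N\}\cup\{j<N\mid\varphi(j,Y)\text{ is satisfiable}\}.$$

Let $f_S$ interpolate $t^2/2$ linearly between the points $j/N$ with $j\in S$. This function is 1-Lipschitz, with values in $[0,\frac12]$. By convexity, $f_S(t)$ is the least value of $E[j^2]/(2N^2)$ over random $j\in S$ with $E[j]=Nt$. Put

$$B=f_S,\qquad A=f_{\{0,\dots,N\}}+\frac1{4N^2}.$$

If the formula is true, then $S=\{0,\dots,N\}$ and $A>B$. If it is false, it has a counterexample $i$ with leading bits $10$, so that $i\notin S$ and $i/N\in[\frac12,\frac34]$. A random $j\in S$ with mean $i$ has $E[j^2]=i^2+E[(j-i)^2]\ge i^2+1$. Hence $B(i/N)>A(i/N)$.

To describe $B$, attach a circuit to unconstrained atoms $X,Y,e$. It sets $j=N$ if $e$ holds, $j=X$ if $e$ fails and $\varphi(X,Y)$ holds, and $j=0$ otherwise. It outputs the bits of $j$ and of $j^2$. The possible distributions of $j$ are exactly the distributions on $S$. By Lemma 3, impose

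$$\Pr(q)=E[j]/N,\qquad\Pr(b)\ge E[j^2]/(2N^2).$$

The function $A$ is described in the same way on $(p,a)$, with a tautology for $\varphi$ and with the constant $1/(4N^2)$ added. By Lemma 4, the formula is true iff $q:[0.3,1]$ is Hoare-entailed.

2) Take a Subset Sum instance with positive integer weights $c_1,\dots,c_n$ and target $c$. On input $t\in[0,1]$, set $z_0=4t-2$, $\sigma_0=-c$ and $\pi_0=0$. For $i=1,\dots,n$ compute

$$\begin{aligned}d_i&=\min(1,\max(0,3z_{i-1}-1)), & z_i&=3z_{i-1}-2d_i,\\ \sigma_i&=\sigma_{i-1}+c_id_i, & \pi_i&=\pi_{i-1}+\min(d_i,1-d_i).\end{aligned}$$

Let $v(t)=|\sigma_n|+\pi_n$. Then $v\ge0$. If $v(t)=0$, the $d_i$ lie in $\{0,1\}$ and solve the instance. Conversely, given a solution $e_1,\dots,e_n$, choose $t\in[\frac12,\frac34]$ with $z_0=\sum_i2e_i3^{-i}$. By induction, $d_i=e_i$ and $z_i=\sum_{j>i}2e_j3^{i-j}$. So $v(t)=0$.

We next write $v$ as a difference of convex functions. Break the computation into $O(n)$ instructions, each of which is a constant, a scalar multiple, a sum or a maximum. Represent each value $u$ by a pair $(u^+,u^-)$ with $u=u^+-u^-$, as follows.

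- The input is $(t,0)$, and a constant is split into its positive and negative parts.
- Sums are taken componentwise.
- Multiplication by $\lambda$ scales both components by $|\lambda|$, and swaps them if $\lambda<0$.
- $\max(u_1,u_2)$ becomes $\big(\max(u_1^++u_2^-,\ u_2^++u_1^-),\ u_1^-+u_2^-\big)$.

The new computation has $m=O(n)$ instructions, and uses only non-negative constants, non-negative multiples, sums and maxima. Let $\gamma\ge2$ be an integer bound on its constants and multipliers. All its values and their Lipschitz constants are at most $\Lambda=\gamma^m$, which has polynomial length. Put $A=v^+/\Lambda$ and $B=v^-/\Lambda$. Then $A>B$ everywhere if the instance has no solution. Otherwise $A=B$ at some point of $[\frac12,\frac34]$.

To describe $A$, take an atom $x_u$ for each instruction $u$ of the new computation. Require $\Lambda\Pr(x_u)$ to be at least the right-hand side of the instruction, with the input replaced by $\Pr(p)$ and each earlier value $u'$ replaced by $\Lambda\Pr(x_{u'})$. A maximum gives two inequalities. Finally require $\Pr(a)\ge\Pr(x_{v^+})$.

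All instructions are monotonic, so every solution has $\Lambda\Pr(x_u)\ge u(\Pr(p))$ for all $u$. Equality throughout is attained by independent atoms. Thus Lemma 3 yields facts that describe $A$, and a disjoint copy of the construction describes $B$.

Each round $i$ has a bounded number of instructions, and refers only to itself and to the preceding round. So the systems of inequalities have bounded treewidth, and by Lemma 3 so do the facts. Adding $p,q,a,b$ to every bag accounts for the remaining clauses of Lemma 4. The resulting program Hoare-entails $q:[0.3,1]$ iff the instance has no solution. □

The gap between $0.25$ and $0.3$ shows that the same lower bounds apply to approximating the lower endpoint of $\ell(q)$ within $0.02$. By Lemmas 2(1) and 4, they also apply to deciding whether the Hoare-minimal and Smyth-minimal classes coincide.

With a second default, stable entailment becomes just as hard.

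**Corollary 1** Stable entailment for affine programs is $\Pi_2^p$-complete, even for elementary facts together with two clauses of the form $\delta$.

**Proof.** Take $D\cup\{\delta\}$ from Theorem 3(1), and a primed copy $D'$ of $D$. Add to $D\cup D'$ the clauses

$$p:[0,V]\leftarrow\neg(q':[V,1]),\qquad p':[0,V]\leftarrow\neg(q:[V,1]).$$

Now $\mathcal{SF}(h)$ depends only on the lower endpoints $(s,t)$ of $h(q)$ and $h(q')$, and its own lower endpoints are $(g(t),g(s))$. So the stable functions correspond to the pairs with $s=g(t)$ and $t=g(s)$. By Lemma 2(3), they all satisfy $q:[0.3,1]$ iff $D\cup\{\delta\}$ Hoare-entails it. The upper bound is Theorem 2(1). □

### 5.3 Queries on Ordered Databases

We now allow object variables. An *ordered database* is a finite relational structure with at least two elements, equipped with a successor relation and with predicates for its first and last elements. Each relation and its complement are listed as facts annotated $[1,1]$. A fixed program and a fixed annotated atom define a Boolean query under each kind of entailment.

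**Theorem 4** For a Boolean query on ordered databases, the following are equivalent:

1) It is in $\Pi_2^p$.

2) It is defined by an affine program under stable entailment.

3) It is defined by an affine program under Hoare entailment.

4) It is defined under Hoare entailment by a program consisting of $\delta$ and of negation-free clauses whose annotations are $[0,0]$, $[\frac12,\frac12]$ or $[1,1]$.

**Proof.** Grounding the object variables of a fixed program takes polynomial time. So (2) and (3) imply (1), by Theorem 2(1). Clearly (4) implies (3).

Assume (1). Theorem 3(1) gives a polynomial-time map from databases $I$ to sets $D(I)$ of elementary facts, such that the query holds in $I$ iff $D(I)\cup\{\delta\}$ Hoare-entails $q:[0.3,1]$. For a large enough fixed $r$, name the atoms other than $p,q$ as $at(\bar c)$, where $\bar c$ is an $r$-tuple of elements.

An elementary fact has one of finitely many shapes, given by its connective, its length, its annotation and the positions of $p$ and $q$. For each shape, the tuples that yield facts of $D(I)$ form a polynomial-time relation $R$. On ordered databases with complemented inputs, Datalog defines every polynomial-time relation [18]. Annotate the atoms in these Datalog rules with $[1,1]$. Then add $\delta$ and one clause for each shape, such as

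$$(at(\bar X)\wedge at(\bar Y)):[0,0]\leftarrow R(\bar X,\bar Y):[1,1].$$

Suppose $h(q)$ has lower endpoint $t$. The transform forces the derivable Datalog atoms, the facts $D(I)$, and $p:[0,t]$. These are consistent. No Datalog atom occurs in $D(I)$, so their closure leaves the underivable Datalog atoms at $[0,1]$, and hence satisfies the whole transform. By Lemma 1(1), $\mathcal{SF}(h)$ agrees with $H_t$ on the atoms of $D(I)$. This proves (4). The same construction applied to Corollary 1 proves (2). □

## 6 Discussion

Theorem 2(3) identifies the annotation variable as the source of the difficulty. Without such variables, Hoare entailment needs only polynomially many probabilistic entailment tests. Lakshmanan and Sadri [13] have discussed how annotation variables can prevent the fixpoint iteration from terminating, even without negation. Slow iteration does not by itself imply hardness, as Example 2 shows. Theorem 3 concerns every algorithm.

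The closest earlier results come from outside logic programming. Etessami, Papadimitriou, Rubinstein and Yannakakis [5] observe that some fixpoint of a one-dimensional monotone map can be found by binary search, while finding the least one is NP-hard. Gawlitza and Monniaux [7] prove $\Pi_2^p$-completeness for least template invariants of programs, even with a single template bound. The idea of making an increasing sequence stall at a counterexample is found in these works, and Theorem 2(1) follows the familiar pattern of guessing an invariant. Their maps, however, are given by arbitrary circuits or by transition formulas with disjunction. Here the map must be the square of a convex decreasing function, obtained from one convex set of distributions. Lemma 4 and the two constructions in Theorem 3 show that hardness survives this restriction, at bounded treewidth as well.

Two other ingredients have precedents. Encoding general linear systems in very restricted ones by binary expansion is in the spirit of De Loera and Onn [4]. The decomposition into a difference of convex functions is standard, and is used for neural networks in [22].

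Lukasiewicz [14] analyses the complexity of tight bounds for monotonic probabilistic programs with conditional constraints. Cozman and Mauá [3] compare stable and well-founded reasoning for programs with independent probabilistic facts. In their setting negation is evaluated within each world, so it cannot act on a probability bound. Kettmann, Heyninck and Strass [11] relate the stable and well-founded semantics of fuzzy programs, whose connectives are truth-functional. We know of no earlier complexity classification for Hoare-minimal classes of gp-programs.

## 7 Conclusions

For single-default programs, the stable formula function comes from one optimization over the models of the facts. The Hoare-minimal class also depends on whether a convex curve meets its mirror image. We have shown that this raises the complexity of entailment from $\Delta_2^p$ to $\Pi_2^p$, and from PTIME to coNP at sufficiently large fixed treewidth. For affine programs in general the two semantics have the same complexity, and they define the same queries on ordered databases.

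Several questions remain. We have not determined the least treewidth at which Theorem 3(2) holds. Theorem 4 uses the order of the database, and we have not characterized the queries definable without it. Finally, our upper bounds do not cover the products and quotients of annotation variables that [16] uses for Bayesian updates.
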